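# Which constraints on varying coefficients admit a Wilks phenomenon?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Zhang and Zhang (2001) predicted that generalized likelihood ratio statistics have nuisance-free limit laws in nearly all regular nonparametric testing problems, without defining "regular." We determine what it must mean for the hypothesis that the coefficient vector of a varying coefficient model lies everywhere in a given set $V$. The set is an arbitrary nonempty closed proper subset of $\mathbb R^p$. The coefficients are Hölder functions of $d$ variables, of known order $s>d/2$. We call a statistic a Wilks statistic at rate $n^{-e}$ if its limit law at distance $cn^{-e}$ from the null hypothesis, $c\ge0$, is a nonconstant function of $c$ alone. The critical exponent is
$$e_W(V)=\min\Big\{\frac{2s}{4s+d},\ \frac{\kappa(V)\,s}{2s+d}\Big\},$$
where $\kappa(V)\in[1,2]$ is the Hölder smoothness of $V$ as a manifold, and equals 1 if $V$ is not a differentiable manifold. For $1/4<e<e_W(V)$, a generalized likelihood ratio statistic is a Wilks statistic with limit $N(c^2,1)$, under mild conditions on the design and errors. For $e>e_W(V)$ and Gaussian errors, no Wilks statistic exists, even if the design distribution is known. When $s=2$ and $d=1$, the critical exponent equals Ingster's optimal exponent exactly when $\kappa(V)\ge10/9$. Under a connectivity condition, we also show that if any tests attain Ingster's exponent, then $V$ is a manifold with Hölder continuous tangent spaces.

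*Key words and phrases.* Generalized likelihood, minimax testing, moment matching, regularity of sets, varying coefficient model, Wilks theorem.

## 1. Introduction

**1.1. Background.** In a regular parametric problem, the limit law of the likelihood ratio statistic does not involve nuisance parameters. It is $\chi^2$ under the null hypothesis [Wilks (1938)]. Under local alternatives it is noncentral $\chi^2$, with noncentrality given by the squared distance to the null [Wald (1943)].

Fan, Zhang and Zhang (2001), henceforth FZZ, found the same behavior in function estimation. They inserted nonparametric estimators into the likelihood. The resulting generalized likelihood ratio (GLR) statistics have nuisance-free null limits (their Theorems 5 and 6). Under local alternatives to a simple null, the limit shifts in proportion to the squared distance, up to bias terms (their Theorem 7). The tests also attain the optimal rate of Ingster (1993).

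FZZ expected the phenomenon to hold for nearly all regular problems, and proposed checking it problem by problem. This leaves two questions. Which hypotheses admit the phenomenon, and at what rate? Where generalized likelihood fails, can some other statistic succeed? We answer both, at the level of exponents, for all closed pointwise constraints in the varying coefficient model.

**1.2. Pointwise hypotheses.** We observe $n$ independent copies of $(U,X,Y)$, where
$$Y=A(U)^\top X+\varepsilon,\qquad U\in[0,1]^d,\quad X\in\mathbb R^p,\quad \operatorname{var}\varepsilon=\sigma^2. \tag{1.1}$$
The function $A$ belongs to the Hölder space $C^s$: its derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$. Throughout, $s>d/2$ is known.

Given a nonempty closed set $V\ne\mathbb R^p$, we test
$$H_0:\ A(u)\in V\quad\text{for all }u. \tag{1.2}$$
A coordinate subspace gives the significance test of FZZ. Other choices express nonlinear relations, sign restrictions, vanishing products or rank conditions. The position of $A(u)$ within $V$ is a nuisance function.

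Let $f$ be the density of $U$, and put $\Gamma(u)=f(u)E(XX^\top\mid U=u)$. The distance from $H_0$ is defined by
$$\rho(A)^2=\sigma^{-2}\int\inf_{v\in V}\,\{A(u)-v\}^\top\Gamma(u)\{A(u)-v\}\,du .$$
For Gaussian errors, this is twice the Kullback–Leibler divergence to the nearest measurable $V$-valued coefficient function.

**1.3. Wilks phenomenon.** A random number has a nuisance-free null distribution, so a converse theorem must also take power into account. We use the property that the results of Wilks, Wald and FZZ have in common.

**Definition.** A sequence of statistics $W_n$ is a *Wilks statistic at rate $\delta_n$* if there are laws $F_c$, $c\ge0$, not all equal, such that
$$W_n\xrightarrow{\mathcal L}F_c\quad\text{along every sequence $A_n$, bounded in $C^s$, with }\rho(A_n)/\delta_n\to c. \tag{1.3}$$

The laws $F_c$ are unrestricted. For example, any test whose limiting power is a nonconstant function of $c$ is a Wilks statistic.

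For $1<\kappa<2$, we call $V$ a *$C^\kappa$ manifold* if, near each of its points and in suitable affine coordinates, it is the graph over an open set of a function with $(\kappa-1)$-Hölder derivative. Different components may have different dimensions. Let $\kappa(V)$ be the supremum of such $\kappa$, and let $\kappa(V)=1$ if there is none. Put
$$a_k=\frac{s}{2s+d-d/k}\quad(k\ge2),\qquad a_\infty=\frac{s}{2s+d}.$$
Thus $n^{-a_2}$ is Ingster's testing rate, and $n^{-a_\infty}$ is the estimation rate. Our main result is that the critical exponent for the existence of a Wilks statistic is
$$e_W(V)=\min\{a_2,\ \kappa(V)\,a_\infty\}. \tag{1.4}$$
The positive half needs four error moments, and the converse is proved for Gaussian errors.

No structure is assumed of $V$. It may be disconnected or fractal. The converse is therefore a regularity theorem: if a Wilks statistic exists at a rate polynomially faster than the estimation rate, then $V$ is a differentiable manifold.

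**1.4. Optimality.** A GLR statistic attains every exponent between $1/4$ and $e_W(V)$. Hence, for every closed constraint, generalized likelihood has the best exponent among all Wilks statistics. This exponent equals Ingster's if and only if
$$\kappa(V)\ \ge\ \frac{a_2}{a_\infty}=1+\frac{d}{4s+d}. \tag{1.5}$$

We also consider tests that need not satisfy (1.3). If nearby points of $V$ can be joined by short smooth paths, attaining Ingster's exponent still forces $\kappa(V)\ge1+d/(8s+2d)$.

**1.5. Related literature.** Wilks-type theorems have been established for many particular models; see Fan and Jiang (2005, 2007). Han, Sen and Shen (2022) gave normal approximations for likelihood ratios under convex constraints, with centering and scale that depend on the null point. For parametric hypotheses with boundaries or singularities, Chernoff (1954) and Drton (2009) describe the limit through tangent cones. Leung and Sturma (2024) study statistics whose null calibration survives singularities.

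Juditsky and Nemirovski (2002) showed that testing positivity, monotonicity or convexity is essentially as hard as estimation. Our priors use the duality between moment matching and polynomial approximation, due in this setting to Lepski, Nemirovski and Spokoiny (1999). It was developed by Cai and Low (2011) and Han, Jiao and Mukherjee (2020), and applied to tolerant testing by Kania, Manole, Wasserman and Balakrishnan (2025). These are the closest statistical precedents. They treat particular cones and norms.

A remainder equal to a power of the estimation error is familiar from the estimation of smooth functionals [Nemirovski (2000)]. The smoothness thresholds there are sharp in the worst case over a class of functionals. Our converse applies to each individual set.

On the geometric side, Poly and Raby (1984) related smoothness of the squared distance function to smoothness of the set. The passage from flatness to manifold structure goes back to Reifenberg (1960); see David, Kenig and Toro (2001) for a Hölder version. Our choice of an extremal scale follows the blow-up method of Simon (1997). We prove the geometric statements that we need.

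**1.6. Outline of the paper.** Section 2 constructs the GLR statistic and gives its limit law. Section 3 states the converse. Section 4 treats unrestricted tests, and Section 5 discusses what remains open. Proofs are in Section 6.

## 2. Generalized likelihood ratio tests for an arbitrary constraint

**2.1. Construction.** Split the sample into halves, and let $m$ be the size of the second. In this section, polynomials have degree less than $s$, and $\nu$ is the dimension of the space of such scalar polynomials. Nearest points are chosen measurably.

From the first half, compute the piecewise polynomial least squares estimator $\tilde A$ on cubes of side $H\asymp n^{-1/(2s+d)}$. Next partition $[0,1]^d$ into cubes $Q$ of side $h$, specified below, with centers $u_Q$. From the first half, compute
$$\hat\Gamma_Q=\{(n-m)h^d\}^{-1}\sum_{U_i\in Q}X_iX_i^\top .$$

Let $\mathrm{RSS}_1$ be the residual sum of squares of the second half after an unrestricted polynomial fit on each $Q$. Let $\mathrm{RSS}_0$ be its residual sum of squares under one of two null fits.

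*Arbitrary $V$ (the case $\kappa=1$).* For $u\in Q$, take
$$\hat A_0(u)=\text{a point of $V$ nearest to $\tilde A(u)$ in the $\hat\Gamma_Q$-norm}, \tag{2.1}$$
and put $q=p$.

*A $C^\kappa$ manifold $V$, $1<\kappa<2$.* Let $x_Q\in V$ be nearest to $\tilde A(u_Q)$. Let $T_Q$ be the tangent space at $x_Q$, and $N_Q$ its $\hat\Gamma_Q$-orthogonal complement. Write $a-x_Q=a^\parallel+a^\perp\in T_Q\oplus N_Q$. Near $x_Q$, the set $V$ is a graph $a^\perp=g_Q(a^\parallel)$. Fit by least squares the family
$$u\mapsto x_Q+w(u)+g_Q\big(\tilde A^\parallel(u)\big)+g_Q'\big(\tilde A^\parallel(u)\big)\{w(u)-\tilde A^\parallel(u)\}, \tag{2.2}$$
where $w$ ranges over $T_Q$-valued polynomials. Let $q$ be the codimension of $V$ at a point nearest to $\tilde A(0)$. We have $q\ge1$, since a full-dimensional component would be both open and closed in $\mathbb R^p$.

For a target rate $\delta_n$, set
$$h^{-1}=\big\lceil\{m^2\delta_n^4/(2q\nu)\}^{1/d}\big\rceil,\qquad b_n=q\nu h^{-d},\qquad \hat\sigma^2=\frac{\mathrm{RSS}_1}{m-p\nu h^{-d}}.$$
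The generalized log-likelihood ratio and its standardized form are
$$\lambda_n=\frac{\mathrm{RSS}_0-\mathrm{RSS}_1}{2\hat\sigma^2},\qquad \Lambda_n=\frac{2\lambda_n-b_n}{\sqrt{2b_n}} .$$
We set $\Lambda_n=\infty$ if $\sup_u\operatorname{dist}(\tilde A(u),V)>1/\log n$, or if some step is undefined. For a linear subspace $V$, the quantity $2\lambda_n/b_n$ based on (2.2) is the usual $F$-statistic.

**2.2. Asymptotic distribution.** The laws of $(U,X)$ and $\varepsilon$ are fixed and satisfy the following.

**Condition (A).**

(A1) $X$ and $f$ are bounded, and $\Gamma$ is continuous and positive definite on $[0,1]^d$.

(A2) $\varepsilon$ is independent of $(U,X)$, with $E\varepsilon=0$, $\sigma^2>0$ and $E\varepsilon^4<\infty$.

**Theorem 1.** *Assume Condition (A) and $s>d/2$. Either let $\kappa=1$ and use (2.1), or let $V$ be a $C^\kappa$ manifold and use (2.2). Suppose that, for some $\eta>0$,*
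$$\frac{\delta_n}{n^{-a_2}+n^{-\kappa a_\infty}}\to\infty,\qquad \delta_n=O(n^{-1/4-\eta}). \tag{2.3}$$
*Let $A_n$ be bounded in $C^s$, and put $c_n=\rho(A_n)/\delta_n$. If $c_n\to c<\infty$, then*
$$\Lambda_n\xrightarrow{\mathcal L}N(c^2,1).$$
*If $c_n\to\infty$, then $P(\Lambda_n\ge c_n^2/2)\to1$.*

**Remark 2.1.** Under $H_0$, the theorem says that $2\lambda_n$ is asymptotically $\chi^2_{b_n}$ in the sense of FZZ, uniformly over Hölder balls. The limit is free of the nuisance functions, the design and the error law.

**Remark 2.2.** The pilot $\tilde A$ uses the bandwidth that is optimal for estimation, and the test uses its own bandwidth $h$. The constraint therefore has to be nearly linear only over distances of order $n^{-a_\infty}$.

## 3. The converse

**3.1. The critical exponent.** We now allow arbitrary statistics. They may depend on the design distribution and on $\sigma$.

**Theorem 2.** *Assume Condition (A) and $s>d/2$. Let $V\neq\mathbb R^p$ be any nonempty closed set, and define $e_W(V)$ by (1.4).*

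(i) *If $1/4<e<e_W(V)$, the GLR statistic with $\delta_n=n^{-e}$ is a Wilks statistic at rate $n^{-e}$. Here (2.2) is used if $\kappa(V)>1$, and (2.1) otherwise.*

(ii) *If $e>e_W(V)$ and the errors are Gaussian, there is no Wilks statistic at rate $n^{-e}$.*

The range in (i) is never empty, because $a_\infty>1/4$. In the setting of (ii), a test whose limiting power depends only on $\lim n^e\rho(A_n)$ has limiting power equal to its level.

Table 1 specializes the result to $s=2$ and $d=1$, the setting of FZZ.

**Table 1.** *Critical exponents for $s=2$, $d=1$.*

| Constraint | $\kappa(V)$ | $e_W(V)$ |
|---|---|---|
| $A_1=0$, or $A_1^2+A_2^2=1$ | $2$ | $4/9$ |
| $A_2=\lvert A_1\rvert^\kappa$, $\ 10/9\le\kappa<2$ | $\kappa$ | $4/9$ |
| $A_2=\lvert A_1\rvert^\kappa$, $\ 1<\kappa<10/9$ | $\kappa$ | $2\kappa/5$ |
| $A_1\ge0$, or $A_1A_2=0$, or $A_1$ in a Cantor set | $1$ | $2/5$ |

In the table, $A_1$ and $A_2$ denote coordinates of $A(u)$.

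**3.2. From statistics to geometry.** After a linear change of coordinates, which preserves $\kappa(V)$, we may assume $\Gamma(0)=\sigma^2I$. The first step toward (ii) shows that a Wilks statistic makes the squared distance to $V$ nearly polynomial on short segments.

**Lemma 3.1.** *Assume Condition (A), Gaussian errors and $\Gamma(0)=\sigma^2I$. Suppose that a Wilks statistic exists at rate $n^{-e}$. Let $\kappa\ge1$ and the integer $k\ge2$ satisfy $\kappa a_k<e$.*

*Let $x_j\in V$ be bounded, let $v_j$ be unit vectors, and let $R_j,\beta_j>0$ satisfy $\beta_j\to0$ and $R_j^\kappa=O(\beta_j)$. Suppose that the functions*
$$f_j(t)=\beta_j^{-2}\operatorname{dist}^2(x_j+tR_jv_j,V) \tag{3.1}$$
*are uniformly bounded on $[-1,1]$. Then there are polynomials $q_j$ of degree less than $k$ with $\sup_{[-1,1]}|f_j-q_j|\to0$.*

A blow-up argument then shows that every short secant of $V$ stays close to $V$, also beyond its endpoints. This is enough to make $V$ a manifold.

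**Lemma 3.2.** *Let $V$ be closed and $1<\kappa<2$. Suppose that for each bounded subset of $V$ there is a constant $C$ such that, for all $x,y$ in that subset,*
$$\operatorname{dist}\big(x+t(y-x),V\big)\le C|y-x|^\kappa\qquad(|t|\le2). \tag{3.2}$$
*Then $V$ is a $C^\kappa$ manifold.*

## 4. Minimax rates for unrestricted tests

We now drop requirement (1.3). Let $e_M(V)$ be the supremum of those $e$ for which some sequence of tests has both error probabilities tending to zero, uniformly over each Hölder ball, for
$$H_0\qquad\longleftrightarrow\qquad H_1:\ \rho(A)\ge n^{-e}.$$

The null hypothesis sees $V$ only through the smooth functions with values in it. If $V$ is totally disconnected, these are all constant. We therefore use a connectivity condition.

**Condition (B).** For each bounded subset of $V$ there are $C,r_0>0$ with the following property. Any two of its points with $|x-y|\le r_0$ are joined by a path $\gamma:[0,1]\to V$ with $\|\gamma-x\|_{C^s}\le C|x-y|$.

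The path may slow to a halt at corners. Thus (B) holds for convex sets and for finite unions of polyhedra, and does not presuppose a manifold.

**Theorem 3.** *Assume Condition (A), Gaussian errors and $s>d/2$.*

(i) *For every nonempty closed $V\ne\mathbb R^p$, we have $e_W(V)\le e_M(V)\le a_2$.*

(ii) *Under Condition (B), $e_M(V)\le\kappa(V)a_4$. In particular, $e_M(V)=a_2$ implies $\kappa(V)\ge1+d/(8s+2d)$.*

(iii) *If $V=\{(t,|t|^\kappa):t\in\mathbb R\}$ with $\kappa\in(1,2)$ irrational, then $e_M(V)=e_W(V)$.*

**Remark 4.1.** By (iii), the threshold (1.5) cannot be lowered as a sufficient condition, even for unrestricted tests.

**Remark 4.2.** The threshold (1.5) tends to 1 as $s\to\infty$. Suppose that (B) holds for every $s$. Then $e_M(V)=a_2$ for all large $s$ if and only if $V$ is a $C^\kappa$ manifold for some $\kappa>1$.

## 5. Discussion

**5.1. Limitations.** Theorem 2 does not decide the boundary case $e=e_W(V)$. Its converse concerns statistics that are nuisance-free under local alternatives as well as under the null. For unrestricted tests, Theorem 3 leaves a gap between $\kappa(V)a_\infty$ and $\kappa(V)a_4$, and we do not claim that $e_M=e_W$ in general. We have not treated $s\le d/2$, unknown $s$, or hypotheses that link different values of $u$, such as additivity.

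**5.2. Conclusions.** For pointwise constraints, the Wilks phenomenon need not be checked one hypothesis at a time. One geometric number gives its critical exponent, and generalized likelihood comes arbitrarily close to that exponent for every closed constraint.

## 6. Proofs

The letter $C$ denotes a constant that may change from line to line.

**Proof of Theorem 1.** Write $A=A_n$, $\rho=\rho(A)$ and $\bar\rho=\rho+\delta_n$. By (2.3),
$$\sqrt{2b_n}\sim m\delta_n^2\to\infty,\qquad h^s=o(\delta_n),\qquad h^{-d}=O(n^{1-4\eta}). \tag{6.1}$$

*Step 1: the design and the pilot.* On each cube $Q$, let $\phi_1,\dots,\phi_\nu$ be polynomials orthonormal for normalized Lebesgue measure. They are uniformly bounded. By Bernstein's inequality and a union bound, the following hold with probability tending to one, for all cubes and both half samples:

- the cube contains $O(nh^d)$ observations;
- the Gram matrix of the regressors $\phi_l(U)X$, divided by $nh^d/2$, equals $I_\nu\otimes\Gamma(u_Q)+o(1)$.

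This is true for each of the finitely many possible values of $q$, and also with $H$ in place of $h$. In particular, $\hat\Gamma_Q=\Gamma(u)+o(1)$ uniformly in $Q$ and $u\in Q$.

Given such a design, the pilot has bias $O(H^s)$. The stochastic part of each of its coefficients is a linear form in the errors whose squared weights sum to $O(1/(nH^d))$. Hence $E\sup|\tilde A-A|^4\le CH^{4s}$ on each pilot cube. It follows that
$$\int|\tilde A-A|^{2\kappa}=o_p(\delta_n^2),\qquad \|\tilde A-A\|_\infty=O_p(H^{s-d/4})=o_p(1/\log n). \tag{6.2}$$

Let $\Delta=\sup_u\operatorname{dist}(A(u),V)$. Hölder continuity gives $\Delta^{2+d/\min(s,1)}\le C\rho^2$. If $c_n$ is bounded, then $\Delta=o(1/\log n)$, so the threshold $1/\log n$ is exceeded with probability tending to zero. Along a subsequence with $\Delta>2/\log n$, it is exceeded with probability tending to one.

It therefore suffices to assume $\Delta\le2/\log n$, ignore the threshold, and prove
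$$\Lambda_n=Z_n+c_n^2+o_p(1+c_n^2),\qquad Z_n\xrightarrow{\mathcal L}N(0,1). \tag{6.3}$$
We condition on the first half sample, within an event of probability tending to one on which the bounds (6.2) hold with $o$ in place of $o_p$.

*Step 2: the deviation from the null fit.* Write $|\cdot|_\Gamma$ and $\operatorname{dist}_\Gamma$ for the norm and distance defined by $\Gamma(u)$.

For the fit (2.1), put $B=A-\hat A_0$. The triangle inequality gives
$$|B|_\Gamma=(1+o(1))\operatorname{dist}_\Gamma(A,V)+O(|\tilde A-A|).$$

For the fit (2.2), both $A(u)$ and $\tilde A(u)$ are within $o(1)$ of $x_Q$ on $Q$, uniformly in $Q$. The points $x_Q$ lie in a compact part of $V$, and the angles between $T_Q$ and $N_Q$ are bounded below. Thus the functions $g_Q$ are defined on balls of a fixed radius and have bounded $C^\kappa$ norms, with $g_Q(0)=0$ and $g_Q'(0)=0$. Adjacent cubes have points $x_Q$ within $o(1)$ of each other, so every $T_Q$ has codimension $q$. Put
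$$B(u)=A^\perp(u)-g_Q(A^\parallel(u))\in N_Q,\qquad D(u)=g_Q'(\tilde A^\parallel(u))=o(1).$$
Take $w$ in (2.2) to be the Taylor polynomial of $A^\parallel$. Then $A$ minus this member of the null family equals
$$B+O(h^s+|\tilde A-A|^\kappa). \tag{6.4}$$

The point $A(u)-B(u)$ lies in $V$. Any $v\in V$ nearest to $A(u)$ is within $o(1)$ of $x_Q$. For such $v$, with $t=A^\parallel(u)-v^\parallel$,
$$|A(u)-v|_{\hat\Gamma_Q}^2=|t|_{\hat\Gamma_Q}^2+\big|B(u)+o(|t|)\big|_{\hat\Gamma_Q}^2\ge(1-o(1))|B(u)|_{\hat\Gamma_Q}^2 .$$
Hence $|B|_\Gamma=(1+o(1))\operatorname{dist}_\Gamma(A,V)$.

For both fits, $B$ is bounded and
$$\int B^\top\Gamma B\,du=\sigma^2\rho^2+o(\bar\rho^2). \tag{6.5}$$

*Step 3: the noncentrality.* Let $P_1$ and $P_0$ be the orthogonal projections in $\mathbb R^m$ onto the spans of the regressors of the unrestricted and null fits. For (2.1), $P_0=0$. For (2.2), the regressors on $Q$ are
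$$\phi_l(U)\,X^\top\{t_j+D(U)t_j\},$$
where $(t_j)$ is an orthonormal basis of $T_Q$. Since $D=o(1)$, their Gram matrix has all eigenvalues of order $nh^d$ on the design event of Step 1.

Let $\zeta_0$ and $\zeta_1$ be the residual vectors obtained when the errors of the second half are set to zero. Let $\boldsymbol\varepsilon$ be the vector of those errors. Then
$$\mathrm{RSS}_0-\mathrm{RSS}_1=\boldsymbol\varepsilon^\top(P_1-P_0)\boldsymbol\varepsilon+2(\zeta_0-\zeta_1)^\top\boldsymbol\varepsilon+|\zeta_0|^2-|\zeta_1|^2. \tag{6.6}$$
Taylor's formula gives $|\zeta_1|^2\le Cnh^{2s}=o(n\delta_n^2)$.

Put $z_i=X_i^\top B(U_i)$. For (2.1), $\zeta_0=z$. For (2.2), relations (6.2) and (6.4) give
$$|\zeta_0-(I-P_0)z|^2=o_p(n\delta_n^2).$$
The variable $|z|^2$ has mean $m\int B^\top\Gamma B$ and variance $O(n\bar\rho^2)$. By (6.5), $|z|^2=m\sigma^2\rho^2+o_p(n\bar\rho^2)$.

To bound $P_0z$, let $S_{Qlj}$ be the inner product of $z$ with a null regressor. Since $B^\top\hat\Gamma_Qt_j=0$ on $Q$,
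$$|ES_{Qlj}|\le o(1)\,n\int_Q|B|,\qquad \operatorname{var}S_{Qlj}\le Cn\int_Q|B|^2 .$$
On the design event, $|P_0z|^2\le C(nh^d)^{-1}\sum S_{Qlj}^2$. By the Cauchy–Schwarz inequality, the expectation of the right side is at most
$$\{o(n)+Ch^{-d}\}\int|B|^2=o(n\bar\rho^2).$$
Hence $|\zeta_0|^2=m\sigma^2\rho^2+o_p(n\bar\rho^2)$. The linear term in (6.6) is then $O_p(\sqrt n\,\bar\rho)=o_p(n\bar\rho^2)$.

*Step 4: the quadratic form.* Condition also on a design in the event of Step 1. The matrix $M=P_1-P_0$ is block diagonal, with blocks of bounded rank, and $\operatorname{tr}M=b_n$. Since $D=o(1)$, the operator norm of $(I-P_1)P_0$ is $o(1)$. Therefore
$$\operatorname{tr}M^2=b_n+2\|(I-P_1)P_0\|_F^2=(1+o(1))b_n.$$
Also $M_{ii}=O(1/(nh^d))$, so $\sum_iM_{ii}^2=o(b_n)$. Consequently
$$\operatorname{var}(\boldsymbol\varepsilon^\top M\boldsymbol\varepsilon)=2\sigma^4\operatorname{tr}M^2+(E\varepsilon^4-3\sigma^4)\sum_iM_{ii}^2=(2+o(1))\sigma^4b_n.$$

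The $h^{-d}$ block contributions are independent. Each is bounded in absolute value by a sum of boundedly many terms $(w^\top\boldsymbol\varepsilon)^2$ with $|w|=1$. The variables $(w^\top\boldsymbol\varepsilon)^4$ are uniformly integrable over all unit vectors $w$. To see this, split each error into a bounded centered part and a centered part with small fourth moment, and apply Rosenthal's inequality to both. Lindeberg's theorem now gives
$$Z_n=\frac{\sigma^{-2}\boldsymbol\varepsilon^\top M\boldsymbol\varepsilon-b_n}{\sqrt{2b_n}}\xrightarrow{\mathcal L}N(0,1).$$

Finally, $\boldsymbol\varepsilon^\top(I-P_1)\boldsymbol\varepsilon$ has mean $\sigma^2(m-p\nu h^{-d})$ and variance $O(n)$, and $|\zeta_1|^2=o(\sqrt n)$. Thus $\hat\sigma^2/\sigma^2=1+O_p(n^{-1/2})$. Since $b_n/\sqrt n=o(\sqrt{b_n})$, relations (6.1) and (6.6) yield (6.3). □

All the lower bounds use the following form of the moment matching argument. It applies along any subsequence of sample sizes.

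**Lemma 6.1.** *Assume Condition (A) and Gaussian errors. Let $k\ge2$ and $a>a_k$. Fix $a'$ with $a_k<a'<\min(a,1/2)$, and put $h=n^{-a'/s}$.*

*For each $n$, let $\pi_0$ and $\pi_1$ be laws of a random $\mathbb R^p$-valued function $G$, supported in $(0,1)^d$, with $\|G\|_{C^s}\le n^{-a}$. Suppose that $\pi_0(G=0)\ge1/2$, and that all joint moments of order less than $k$ of the values of $G$ agree under $\pi_0$ and $\pi_1$.*

*Given $x\in\mathbb R^p$ and nonoverlapping cubes $u_i+[0,h]^d\subset[0,1]^d$, let*
$$A(u)=x+\sum_iG_i\big((u-u_i)/h\big), \tag{6.7}$$
*where the $G_i$ are drawn independently from $\pi_0$, or independently from $\pi_1$. Then $\|A-x\|_{C^s}=o(1)$ uniformly, and the total variation distance between the two laws of the data tends to zero.*

**Proof.** The norm is $O(h^{-s}n^{-a})=o(1)$. Since $a'<1/2<s/d$, the quantity $nh^d$ grows polynomially. With probability tending to one, every cube therefore contains $O(nh^d)$ observations. Condition on such a design. The cubes are then independent.

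In one cube, the vector $\mu$ of mean shifts, divided by $\sigma$, satisfies $|\mu|^2\le\theta:=Cnh^{d+2s}$. Let $L_0$ and $L_1$ be the mixture likelihood ratios with respect to $G=0$. Then $L_0\ge1/2$. With $E$ taken under $G=0$, the squared Hellinger distance in this cube is at most
$$2E(L_1-L_0)^2=2\sum_{l\ge0}\frac{|E_{\pi_1}\mu^{\otimes l}-E_{\pi_0}\mu^{\otimes l}|^2}{l!}\le8\sum_{l\ge k}\frac{\theta^l}{l!}.$$
Here $\theta\to0$. Summing over at most $h^{-d}$ cubes gives $O(h^{-d}\theta^k)=O(n^{k(1-a'/a_k)})\to0$. □

We also record an elementary fact. Take $z\notin V$, a nearest point $x_*\in V$, and $v_*=(z-x_*)/|z-x_*|$. Then
$$\operatorname{dist}(x_*+tv_*,V)=t\qquad\text{for all small }t\ge0. \tag{6.8}$$

**Proof of Lemma 3.1.** Put $\delta_n=n^{-e}$. By (6.8) and continuity, for each $c\ge0$ and all large $n$ there is a constant function $A$, close to $x_*$, with $\rho(A)=c\delta_n$. Filling in with these functions shows that (1.3) also holds along subsequences.

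Since (1.3) holds for every bounded sequence, the convergence is uniform over $\{\|A\|_{C^s}\le L,\ |\rho(A)/\delta_n-c|\le\eta_n\}$ whenever $\eta_n\to0$. Hence $W_n\to F_c$ in law under any priors, supported in a fixed ball, for which $\rho(A)/\delta_n\to c$ in probability.

Suppose that the conclusion fails. Along a subsequence, the uniform distance from $f_j$ to the polynomials of degree less than $k$ is then at least some $\omega>0$. By the Hahn–Banach and Riesz theorems, there are probability measures $\mu_{0j},\mu_{1j}$ on $[-1,1]$, with equal moments of order less than $k$, such that $\int f_j\,d(\mu_{1j}-\mu_{0j})\ge2\omega$.

Replace each measure by its average with the point mass at zero. Along a further subsequence, $\int f_j\,d\mu_{ij}\to m_i$, where $0\le m_0<m_1$. For $z\in[0,1]$, put
$$\mu_{zj}=(1-z)\mu_{0j}+z\mu_{1j},\qquad m_z=(1-z)m_0+zm_1 .$$

Fix $K>0$, and let $\ell_n=1/\log n$. The sequence $\delta_n^2/\ell_n^d$ tends to zero, and its consecutive ratios tend to one. We can therefore choose $n=n_j\to\infty$ with
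$$\beta_j^2\ell_n^d/\delta_n^2\to K.$$
Let $\psi_n$ be smooth and supported in $(0,1)^d$, with $0\le\psi_n\le1$. Choose it equal to 1 on a set of measure $1-o(1)$, with $\|\psi_n\|_{C^s}\le(\log n)^C$. Take
$$G=\xi R_jv_j\psi_n,\qquad \xi\sim\mu_{zj}.$$
Since $R_j^\kappa=O(\beta_j)$, we have $\|G\|_{C^s}\le n^{-a}$ eventually, for any fixed $a\in(a_k,e/\kappa)$.

Use (6.7) with $x=x_j$ and with all grid cubes of side $h$ contained in $[0,\ell_n]^d$. On these cubes $\Gamma=\sigma^2I+o(1)$, and outside them $A=x_j\in V$. The number of cubes tends to infinity and the $f_j$ are uniformly bounded. Chebyshev's inequality thus gives
$$\rho(A)^2/\delta_n^2\to Km_z\quad\text{in probability}.$$

By Lemma 6.1, the priors for different $z$ are asymptotically indistinguishable. Therefore
$$F_{\sqrt{Km_z}}=F_{\sqrt{Km_1}}\qquad\text{for all }K>0,\ z\in[0,1].$$
So $c\mapsto F_c$ is constant on every interval $[c\sqrt{m_0/m_1},\,c]$. It follows that $F_c$ equals a single law $F$ for all $c>0$.

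A diagonal argument with the constant functions above gives a sequence with $\rho(A_n)/\delta_n\to0$ along which $W_n\to F$. Thus $F_0=F$ as well, contrary to the definition of a Wilks statistic. □

**Proof of Lemma 3.2.** Put $\alpha=\kappa-1$. All constants below are uniform on bounded sets. For $x\in V$, define
$$T_x=\{v:\ \operatorname{dist}(x+tv,V)=O(|t|^\kappa)\text{ as }t\to0\}.$$
This set is closed under scalar multiplication. If $v,w\in T_x$, apply (3.2) at the midpoint of two points of $V$ nearest to $x+2tv$ and $x+2tw$. This shows $v+w\in T_x$. So $T_x$ is a linear subspace. Let $\Pi_x$ be the orthogonal projection onto it.

*Step 1: the plane is close to the set.* We claim that
$$\operatorname{dist}(x+v,V)\le C|v|^\kappa\qquad(v\in T_x,\ |v|\le1). \tag{6.9}$$
Let $d_j=\operatorname{dist}(x+2^{-j}v,V)$, attained at $y$. Then $|y-x|\le2^{1-j}|v|$. Applying (3.2) with $t=2$ gives $d_{j-1}\le2d_j+C(2^{-j}|v|)^\kappa$. Hence
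$$2^{j-1}d_{j-1}\le2^jd_j+C2^{-j\alpha}|v|^\kappa .$$
Since $2^jd_j\to0$, summing over $j\ge1$ proves (6.9).

*Step 2: the set is close to the plane.* We claim that
$$\operatorname{dist}(y-x,T_x)\le C|y-x|^\kappa\qquad(y\in V). \tag{6.10}$$
We may assume that $r=|y-x|$ is small. Let $y_0=y$, let $y_{j+1}\in V$ be nearest to $(x+y_j)/2$, and put $v_j=2^j(y_j-x)$. By (3.2),
$$|v_{j+1}-v_j|\le C2^{-j\alpha}|v_j|^\kappa .$$
By induction, $|v_j|\le2r$. Hence $v_j$ converges to some $v$, with $|v_j-v|\le C2^{-j\alpha}r^\kappa$.

For $2^{-j-1}<|t|\le2^{-j}$, condition (3.2) applied to $x$ and $y_j$ gives $\operatorname{dist}(x+tv_j,V)\le C(2^{-j}r)^\kappa$. Thus $\operatorname{dist}(x+tv,V)\le C|tr|^\kappa$, and $v\in T_x$. Since $|v_0-v|\le Cr^\kappa$, this proves (6.10).

*Step 3: the planes vary in a Hölder way.* Let $0<r=|x-y|\le1$, and let $v\in T_y$ be a unit vector. By (6.9), some $z\in V$ is within $Cr^\kappa$ of $y+rv$. Applying (6.10) to $z-x$ and to $y-x$ gives $\operatorname{dist}(v,T_x)\le Cr^\alpha$. The same holds with $x$ and $y$ interchanged. Since $\Pi_x-\Pi_y=\Pi_x(I-\Pi_y)-(I-\Pi_x)\Pi_y$, we obtain
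$$\|\Pi_x-\Pi_y\|\le C|x-y|^\alpha. \tag{6.11}$$

*Step 4: the set is a graph.* Fix $x$ and a small $r_1$, and let $V'=\{y\in V:|y-x|\le r_1\}$. By (6.10) and (6.11), for $y,z\in V'$,
$$|(I-\Pi_x)(z-y)|\le\tfrac12|z-y|,\qquad \|\Pi_x-\Pi_y\|\le\tfrac12 .$$
So $V'$ is a Lipschitz graph over its projection to $T_x$.

We show that this projection contains a ball. Let $w\in T_x$ with $|w|<r_1/4$, and choose $y\in V'$ to minimize $|w-\Pi_x(y-x)|$. The minimum is at most $|w|$, so $|y-x|\le2|\Pi_x(y-x)|\le4|w|<r_1$.

Suppose that $v=w-\Pi_x(y-x)$ is nonzero. By (6.9), for small $t>0$ the set $V'$ contains a point $y+t\Pi_yv+o(t)$. Since $\langle\Pi_x\Pi_yv,v\rangle=|\Pi_yv|^2>0$, this point gives a smaller value, a contradiction.

Thus $V$ is, near $x$, the graph of a Lipschitz function on a ball in $T_x$. By (6.10), this function is differentiable at $\Pi_x(y-x)$, and the graph of its derivative there is $T_y$. By (6.11), the derivative is $\alpha$-Hölder. □

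**Proof of Theorem 2.** Part (i) follows from Theorem 1. If $\kappa(V)>1$, take $\kappa<\kappa(V)$ sufficiently close to $\kappa(V)$.

For (ii), assume $\Gamma(0)=\sigma^2I$, and suppose that a Wilks statistic exists at rate $n^{-e}$.

First let $e>a_2$. Apply Lemma 3.1 with $k=2$, $\kappa=1$, $x_j=x_*$, $v_j=v_*$ and $R_j=\beta_j\to0$. By (6.8), $f_j(t)=t^2$ on $[0,1]$ for large $j$. This is not a uniform limit of affine functions, a contradiction.

Now let $\kappa(V)a_\infty<e\le a_2$. We have $a_2/a_\infty<2$ and $a_k\downarrow a_\infty$. We can therefore choose $\kappa\in(\kappa(V),2)$ and $k$ with $\kappa a_k<e$. The set $V$ is not a $C^\kappa$ manifold, so (3.2) fails by Lemma 3.2.

Hence there are bounded sequences $x_j\ne y_j$ in $V$ with the following property. Put
$$r_j=|y_j-x_j|,\qquad v_j=\frac{y_j-x_j}{r_j},\qquad D_j(R)=\max_{|t|\le R}\operatorname{dist}(x_j+tv_j,V).$$
Then $D_j(2r_j)/r_j^\kappa\to\infty$.

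Since $D_j(R)\le R$ and $\kappa>1$, the ratio $D_j(R)/R^\kappa$ attains its maximum over $R\ge2r_j$ at some $R_j$. Put $\beta_j=D_j(R_j)$. Then
$$R_j^{1-\kappa}\ge\beta_j/R_j^\kappa\to\infty .$$
So $R_j\to0$, $\beta_j\to0$ and $R_j^\kappa=o(\beta_j)$.

Define $f_j$ on the whole line by (3.1), and let $\tau_j=r_j/R_j\le1/2$. By the choice of $R_j$,
$$\max_{[-1,1]}f_j=1,\qquad f_j(0)=f_j(\tau_j)=0,\qquad 0\le f_j(t)\le\max(|t|,2\tau_j)^{2\kappa}. \tag{6.12}$$

For each $M\ge1$, apply Lemma 3.1 with $MR_j$ in place of $R_j$. It gives polynomials $q_{j,M}$ of degree less than $k$ with $f_j-q_{j,M}\to0$ uniformly on $[-M,M]$. Pass to a subsequence along which $\tau_j\to\tau$ and $q_{j,1}$ converges to a polynomial $q_*$.

The polynomials $q_{j,M}-q_{j,1}$ have bounded degree and tend to zero on $[-1,1]$. They therefore tend to zero on every compact set. Hence $f_j\to q_*$ locally uniformly on $\mathbb R$.

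By (6.12), $q_*$ is nonnegative and grows no faster than $|t|^{2\kappa}$, where $2\kappa<4$. Its degree is even, so it is at most 2. Together with $q_*(0)=0$ and $\max_{[-1,1]}q_*=1$, this gives $q_*(t)=t^2$.

Now $q_*(\tau)=0$ forces $\tau=0$. Then (6.12) gives $t^2\le|t|^{2\kappa}$ for all $t$. This is false for $0<|t|<1$, because $\kappa>1$. □

**Proof of Theorem 3.** Fix a function $\psi\in C^s$, supported in $(0,1)^d$, with $0\le\psi\le1$ and $\psi=1$ on a subcube. We take it to be a sufficiently high power of a smooth function with these properties. Then $\psi$ is smooth, and $\psi^\kappa\in C^s$ for $\kappa\ge1$. In (6.7) we use all grid cubes contained in $[0,1]^d$.

(i) Let $e<e'<e_W(V)$ with $e'>1/4$. By Theorem 1 with $\delta_n=n^{-e'}$, the test that rejects when $\Lambda_n>n^{e'-e}$ is uniformly consistent at separation $n^{-e}$. Hence $e_M\ge e_W$.

For $e>a_2$, apply Lemma 6.1 with $k=2$ and $x=x_*$. Take $G=0$ under $\pi_0$, and $G=\pm Kn^{-e}v_*\psi$ with equal probabilities under $\pi_1$. For a large constant $K$, (6.8) gives $\rho(A)\ge n^{-e}$ with probability tending to one under the second prior. No test is uniformly consistent, so $e_M\le a_2$.

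(ii) By (i), it suffices to exclude each $e$ with $\kappa(V)a_4<e\le a_2$. Choose $\kappa\in(\kappa(V),2)$ with $\kappa a_4<e$. By Lemma 3.2, (3.2) fails. So there are bounded $x_j,y_j\in V$ and $|t_j|\le2$ such that $0<r_j=|y_j-x_j|\to0$ and
$$\beta_j:=\operatorname{dist}\big(x_j+t_j(y_j-x_j),V\big)\ge r_j^\kappa .$$
Note that $\beta_j\le2r_j\to0$.

Let $\gamma_j$ be the path from $x_j$ to $y_j$ given by Condition (B). Take $x=x_j$ and
$$G=\tfrac12(1+Z)\,(\gamma_j\circ\psi-x_j).$$
Under $\pi_0$, let $Z=\pm1$ with equal probabilities. Then (6.7) satisfies $H_0$.

Under $\pi_1$, put $z=2t_j-1$, so that $|z|\le5$. Give mass $1/100$ to each of $\pm z$, mass $(1-z^2/50)/8$ to each of $\pm2$, and the remaining mass to 0. Under both laws, the first three moments of $Z$ are $0,1,0$.

When $Z=z$, the function $A$ equals $x_j+t_j(y_j-x_j)$ on a fixed fraction of the cube. So, for some $c_0>0$, the second prior has $\rho(A)\ge c_0\beta_j$ with probability tending to one.

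Take $n=\lceil(c_0\beta_j)^{-1/e}\rceil$. Then $c_0\beta_j\ge n^{-e}$ and $\|G\|_{C^s}\le Cr_j=O(n^{-e/\kappa})$, where $e/\kappa>a_4$. Lemma 6.1 with $k=4$ excludes uniform consistency at separation $n^{-e}$. The last assertion follows from $a_2/a_4=1+d/(8s+2d)$.

(iii) Here $\kappa(V)=\kappa$. By (i), it suffices to exclude each $e>\kappa a_\infty$. Choose $k$ with $e>\kappa a_k$.

Since $\kappa$ is irrational, the functions $t^{i+\kappa j}$, for nonnegative integers $i,j$, are linearly independent on $[0,1]$. So no nonzero polynomial vanishes on the arc $\{(t,t^\kappa):0\le t\le1\}$. On polynomials of degree less than $k$, evaluation at $(0,1)$ is therefore a finite linear combination of evaluations on the arc.

Move the negative terms to the other side of this identity, normalize, and average both sides with the point mass at the origin. This gives finitely supported laws $\mu_0,\mu_1$ with equal moments of order less than $k$. The law $\mu_0$ is carried by the arc, and $\mu_1$ charges $(0,1)$. Take $x=0$ and
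$$G=(r\xi_1\psi,\ r^\kappa\xi_2\psi^\kappa),\qquad(\xi_1,\xi_2)\sim\mu_i,\qquad r^\kappa=Kn^{-e}.$$
The first prior satisfies $H_0$. For small $r$ we have $\operatorname{dist}((0,r^\kappa),V)\ge r^\kappa/2$. For a large constant $K$, the second prior therefore has $\rho(A)\ge n^{-e}$ with probability tending to one. Since $\|G\|_{C^s}=O(n^{-e/\kappa})$ and $e/\kappa>a_k$, Lemma 6.1 completes the proof. □

## References

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** 1012–1041.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.* **25** 573–578.

David, G., Kenig, C. and Toro, T. (2001). Asymptotically optimally doubling measures and Reifenberg flat sets with vanishing constant. *Comm. Pure Appl. Math.* **54** 385–449.

Drton, M. (2009). Likelihood ratio tests and singularities. *Ann. Statist.* **37** 979–1012.

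Fan, J. and Jiang, J. (2005). Nonparametric inferences for additive models. *J. Amer. Statist. Assoc.* **100** 890–907.

Fan, J. and Jiang, J. (2007). Nonparametric inference with generalized likelihood ratio tests. *TEST* **16** 409–444.

Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *Ann. Statist.* **29** 153–193.

Han, Q., Sen, B. and Shen, Y. (2022). High-dimensional asymptotics of likelihood ratio tests in the Gaussian sequence model under convex constraints. *Ann. Statist.* **50** 376–406.

Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields* **177** 1243–1294.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives I–III. *Math. Methods Statist.* **2** 85–114, 171–189, 249–268.

Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.* **30** 498–527.

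Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

Leung, D. and Sturma, N. (2024). Singularity-agnostic incomplete U-statistics for testing polynomial constraints in Gaussian covariance matrices. arXiv:2401.02112.

Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Math.* **1738** 85–277. Springer, Berlin.

Poly, J.-B. and Raby, G. (1984). Fonction distance et singularités. *Bull. Sci. Math.* **108** 187–195.

Reifenberg, E. R. (1960). Solution of the Plateau problem for $m$-dimensional surfaces of varying topological type. *Acta Math.* **104** 1–92.

Simon, L. (1997). Schauder estimates by scaling. *Calc. Var. Partial Differential Equations* **5** 391–407.

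Wald, A. (1943). Tests of statistical hypotheses concerning several parameters when the number of observations is large. *Trans. Amer. Math. Soc.* **54** 426–482.

Wilks, S. S. (1938). The large-sample distribution of the likelihood ratio for testing composite hypotheses. *Ann. Math. Statist.* **9** 60–62.
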